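\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sol}{\mathrm{Sol}}

\title{Logarithmic inapproximability of probabilistic sufficient reasons for monotone decision trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $0<\delta'<\delta<1$. For a monotone decision tree with $s$ leaves, we find in polynomial time a $\delta'$-sufficient reason that is at most $O(\log s)$ times larger than the smallest $\delta$-sufficient one. Our main result is that this factor is optimal up to a constant, unless SAT has a quasi-polynomial-time algorithm.
\end{abstract}

\section{Introduction}

One way to explain a decision of a classifier is to point to a few features of the input that account for it. Let $T\colon\{0,1\}^n\to\{0,1\}$ be a classifier and $x$ an input. The \emph{precision} of a set $S\subseteq\{1,\ldots,n\}$ is the probability that $T(x')=T(x)$, where $x'$ agrees with $x$ on $S$ and is uniformly random elsewhere. A set of precision at least $\delta$ is called a \emph{$\delta$-sufficient reason} for $x$ under $T$~\cite{shih,waldchen}. Small reasons are easier to read, so one looks for the smallest.

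For decision trees, this task is NP-hard. This was proved by Barcel\'o et al.~\cite{barcelo} for $\delta=1$ and by Arenas et al.~\cite{arenas} for each fixed $\delta\in(0,1)$. Inapproximability results are known for circuits~\cite{waldchen} and for neural networks and tree ensembles~\cite{bassan}. The efficient algorithm of Blanc, Lange and Tan~\cite{blanc} competes with the average size of a reason, rather than with the optimum for the given input.

For a single tree, the strongest inapproximability result that we know of is due to Kozachinskiy~\cite{koz}. Assuming that SAT has no quasi-polynomial-time algorithm, he shows that inputs having a $(1-\varepsilon)$-sufficient reason of size at most $n^\varepsilon$ cannot be efficiently separated from inputs whose $\varepsilon$-sufficient reasons all have size at least $n-n^\varepsilon$.

We ask how much of this theorem survives for \emph{monotone} trees, that is, trees computing monotone functions. The proof in~\cite{koz} rests on the hardness of choosing which variables to fix to 1 when there is no limit on their number. For a monotone tree, one simply fixes all of them. Other problems become easy too. Arenas et al.~\cite{arenas} compute inclusion-minimal $\delta$-sufficient reasons for monotone trees in polynomial time, and a smallest $1$-sufficient reason can be read off one of the leaves.

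We show that a logarithmic gap remains hard.

\begin{theorem}\label{main}
Assume that SAT has no quasi-polynomial-time algorithm. Then for each $\varepsilon\in(0,1/2)$ there is a constant $C$ with the following property. Given a monotone decision tree $T$ with $n$ variables and $s$ leaves, and an input $x$, one cannot tell these two cases apart in polynomial time:
\begin{itemize}
\item $x$ has a $(1-\varepsilon)$-sufficient reason of size at most $Cn/\log s$;
\item every $\varepsilon$-sufficient reason for $x$ has size greater than $(1-\varepsilon)n$.
\end{itemize}
\end{theorem}

The bound in the first case can be improved only by a constant factor, because of the following algorithm.

\begin{theorem}\label{alg}
Given a monotone decision tree with $s$ leaves, an input, and rationals $0<\gamma<\delta\le1$, one can find a $(\delta-\gamma)$-sufficient reason whose size is at most $\frac4\gamma\lceil\log\frac{4s}\gamma\rceil$ times the minimum size of a $\delta$-sufficient reason. The algorithm is deterministic and runs in time polynomial in the input length and $1/\gamma$.
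\end{theorem}

Indeed, with $\delta=1-\varepsilon$ and $\gamma=1-2\varepsilon$, it separates the two cases of Theorem~\ref{main} when $C$ is a small enough positive constant. More generally, fix $0<\delta'<\delta<1$, and suppose that we must return a $\delta'$-sufficient reason and compete with the smallest $\delta$-sufficient one. Under the assumption of Theorem~\ref{main}, the best factor attainable in polynomial time is then $\Theta(\log s)$. We do not know whether $P\ne NP$ suffices for this conclusion.

Some loss of precision is needed in Theorem~\ref{alg}. This follows by a short reduction from a theorem of Manurangsi~\cite{manurangsi}.

\begin{theorem}\label{noslack}
Assume the Exponential Time Hypothesis (ETH). For some constant $c$, the minimum size of a $\frac12$-sufficient reason under a monotone decision tree with $s$ leaves cannot be approximated in polynomial time within a factor $s^{1/(\log\log s)^c}$.
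\end{theorem}

Section~\ref{prelim} fixes notation. Section~\ref{inter} derives Theorem~\ref{main} from the hardness of a problem about random monotone tests, which is proved in Section~\ref{hard}. Theorems~\ref{alg} and~\ref{noslack} are proved in Section~\ref{rest}.

\section{Preliminaries}\label{prelim}

Logarithms are binary. An inner node of a decision tree queries a Boolean variable, and a leaf holds the output. We assume that no path queries a variable twice, since repeated queries can be removed. A tree is \emph{monotone} if changing an input bit from 0 to 1 never changes its output from 1 to 0. It \emph{accepts} the inputs on which it outputs 1.

We identify an affine map $a\colon\F_2^p\to\F_2^\ell$ with the $\ell\times(p+1)$ matrix that sends $(\xi,1)$ to $a(\xi)$. A real function $F$ on such matrices has a Fourier expansion $F=\sum_A\widehat F(A)\chi_A$. Here $A$ ranges over matrices of the same shape, and $\chi_A(a)=(-1)^{\sum_{t,t'}A_{tt'}a_{tt'}}$. We use the standard identities
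\begin{equation}\label{fourier}
\sum_A\widehat F(A)^2=\E F^2,\qquad
\sum_A\widehat F(A)^4=\E\,F(a_1)F(a_2)F(a_3)F(a_1+a_2+a_3),
\end{equation}
where $a_1,a_2,a_3$ are independent and uniform. For nonzero $u\in\F_2^\ell$ and for $\xi\in\F_2^p$, let $A_{u,\xi}$ be the outer product of $u$ and $(\xi,1)$. Its character is $a\mapsto(-1)^{u\cdot a(\xi)}$.

The algorithm uses the following consequence of the construction of small-bias sets.

\begin{proposition}[Naor and Naor~\cite{naor}]\label{bias}
In time polynomial in $n$ and $1/\zeta$, one can construct a multiset $\Omega\subseteq\{0,1\}^n$ such that, for every subcube, the fraction of $\Omega$ lying in it differs from its uniform measure by at most $\zeta$.
\end{proposition}

\section{Intermediate problem}\label{inter}

A \emph{test system} is a list of monotone decision trees, called \emph{tests}, over a common set of variables, together with a probability distribution on the list. Its depth is the largest depth of a test. The intermediate problem asks whether a string with few ones passes almost all tests, or whether only strings with very few zeros have a noticeable chance to pass.

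Throughout, $m$ is the size of a CNF $\varphi$ and is assumed to be large. Asymptotic notation refers to $m\to\infty$, and hidden constants may depend on the fixed error parameters.

\begin{theorem}\label{tests}
For each $\kappa\in(0,1)$, one can compute from $\varphi$, in quasi-polynomial time, a number $W$ with $\log m\le W\le(\log m)^{O(1)}$ and a test system with the following properties. It has depth $O(W)$, it has $M\le2^{O(\sqrt W)}$ tests, and it has $N$ variables, where $W^2\le N\le2^{O(W)}$. Moreover:
\begin{itemize}
\item if $\varphi$ is satisfiable, some string with at most $N/W$ ones is accepted with probability at least $1-\kappa$;
\item otherwise, every string with at least $\kappa N$ zeros is accepted with probability at most $\kappa$.
\end{itemize}
\end{theorem}

To obtain Theorem~\ref{main}, we need one tree that picks a random test and runs it. The choice must depend monotonically on the random bits. We use a selector in the style of Talagrand's DNF~\cite{talagrand} and the multiplexers of Chen, Waingarten and Xie~\cite{cwx}. Its terms come from the polynomial designs of Nisan and Wigderson~\cite{nw}.

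\begin{proof}[Theorem~\ref{tests} $\implies$ Theorem~\ref{main}]
Let $\lambda$ be the least power of two with $\lambda\ge4/\varepsilon$, and apply Theorem~\ref{tests} with $\kappa=\varepsilon/(8\lambda)$. By duplicating tests, we may assume that $M$ is large.

Let $q$ be the least power of two with $q\ge(16/\varepsilon)\log M$. Let $M'=q^d$ be the least power of $q$ with $M'\ge M/\kappa$. Then $M'\le M^2$. Round the probabilities of the tests to multiples of $1/M'$, keeping their sum equal to 1. We get a list of $M'$ equally likely tests that satisfies both items of Theorem~\ref{tests} with error probability $2\kappa$. Index these tests by the polynomials $P$ of degree less than $d$ over $\F_q$.

Put $h=\log(M'/\lambda)\le\varepsilon q/8$, and fix a set $I\subseteq\F_q$ of size $h$. Introduce variables $z_{i,c}$ for $i\in I$ and $c\in\F_q$. Their number is $r=hq=O(\log^2M)=O(W)$. Say that $z$ \emph{selects} $P$ if $z_{i,P(i)}=1$ for all $i\in I$, and let $X$ be the number of selected polynomials.

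For uniform $z$, each $P$ is selected with probability $\lambda/M'$, so $\E X=\lambda$. At most $M'q^{-|J|}$ nonzero polynomials vanish on a given set $J\subseteq I$. Hence
\[
\E X^2=\lambda+4^{-h}M'\sum_{P\ne0}2^{|\{i\in I\,:\,P(i)=0\}|}
\le\lambda+\lambda^2\sum_{J\subseteq I}q^{-|J|}\le\lambda+\lambda^2e^{h/q}.
\]
Chebyshev's inequality gives
\begin{equation}\label{select}
\Pr[X=0]\le1/\lambda+e^{\varepsilon/8}-1\le\varepsilon/2.
\end{equation}

Let $y$ denote the variables of the tests. Define $T(z,y)=1$ if at least one of the following holds:
\begin{itemize}
\item $X>4\lambda/\varepsilon$;
\item some selected test accepts $y$;
\item $y=1^N$.
\end{itemize}
Each condition is monotone. A tree for $T$ first reads $z$. If $X\le4\lambda/\varepsilon$, it runs the selected tests, and then scans $y$ until it finds a zero. This tree has $n=r+N$ variables and $s\le2^{r+O(W)}(N+1)$ leaves. So $\log s\le CW$ for a constant $C=C(\varepsilon)$, and the tree is built in quasi-polynomial time. The input to be explained is $x=(0^r,1^N)$, for which $T(x)=1$.

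Suppose that $\varphi$ is satisfiable. Let $y^*$ be the string from Theorem~\ref{tests}, and let $S$ be the set of its ones. Then $|S|\le N/W\le Cn/\log s$. The probability that some selected test rejects $y^*$ is at most $2\kappa\lambda=\varepsilon/4$. A test that accepts $y^*$ accepts every string that is 1 on $S$. By \eqref{select}, the precision of $S$ is at least $1-\varepsilon$.

Suppose that $\varphi$ is unsatisfiable, and let $|S|\le(1-\varepsilon)n$. Fixing a $z$-variable to 0 cannot increase the precision, so we may assume that $S$ contains only $y$-variables. At least $\varepsilon n-r\ge\varepsilon N/2$ of the $y$-variables lie outside $S$. Thus, with probability $1-o(1)$, the random string $y$ has at least $\varepsilon N/8\ge\kappa N$ zeros. For such $y$, the third condition fails and the second has probability at most $2\kappa\lambda=\varepsilon/4$. The first has probability at most $\varepsilon/4$ by Markov's inequality. So the precision of $S$ is at most $\varepsilon/2+o(1)<\varepsilon$.
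\end{proof}

\section{Proof of Theorem \ref{tests}}\label{hard}

Let $w=2^\ell$ be the least power of two with $w\ge\log m$. The main work is to build a system that has the right relation between depth and density, although it has too many tests.

\begin{lemma}\label{basic}
There is an absolute integer constant $c$ such that, for each $\alpha\in(0,1)$, one can construct in quasi-polynomial time a test system of depth $O(w)$ with the following properties. It has at least $w^2$ variables, and at most $2^{O(w^c)}$ variables and tests. Moreover:
\begin{itemize}
\item if $\varphi$ is satisfiable, some string whose fraction of ones is at most $1/w$ is accepted with probability $1-o(1)$;
\item otherwise, every string whose fraction of zeros is at least $\alpha$ is rejected with probability at least $\alpha/8$.
\end{itemize}
\end{lemma}

\medskip
\textbf{From Lemma~\ref{basic} to Theorem~\ref{tests}.}
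We compose systems, as in the self-improvement of the minimum monotone satisfying assignment problem~\cite{abmp}. We claim that for every fixed $J\ge1$ and $\alpha\in(0,1)$ there is a system as in Lemma~\ref{basic}, with these changes. The depth is $O(w^J)$, there are at least $w^{2J}$ variables, the fraction of ones is at most $w^{-J}$, and $\alpha/8$ is replaced by some positive constant. The upper bound $2^{O(w^c)}$ stays the same.

The case $J=1$ is the lemma. For $J>1$, take as the \emph{inner} system the one from the lemma with parameter $\alpha/2$. Take as the \emph{outer} system the one for $J-1$ with parameter $\alpha'=\alpha^2/64$. The new variables form a table, with a row for each outer variable and a column for each inner variable. A new test draws an inner test $f'$ and an outer test $f$ independently. It evaluates $f$ on the string of values that $f'$ takes on the rows. This is monotone. The depths, the numbers of variables and the numbers of tests multiply.

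If $\varphi$ is satisfiable, take the outer product of the two sparse strings. By monotonicity, it is accepted whenever $f$ and $f'$ accept their respective strings.

If $\varphi$ is unsatisfiable, consider a table whose fraction of zeros is at least $\alpha$. In at least a fraction $\alpha/2$ of its rows, the fraction of zeros is at least $\alpha/2$. So the expected fraction of zeros in the string passed to $f$ is at least $(\alpha/2)(\alpha/16)=2\alpha'$. With probability at least $\alpha'$ this fraction is at least $\alpha'$, and then $f$ rejects with constant probability. This proves the claim.

Now take $J=2c$, $\alpha=\kappa$ and $W=w^J$. Replace a single test by the conjunction of a large constant number of independent tests. In the unsatisfiable case, this brings the acceptance probability below $\kappa$. In the satisfiable case, it remains $1-o(1)$. Since $w^c=\sqrt W$, Theorem~\ref{tests} follows.

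\bigskip
\textbf{A game on linear equations.}
We turn to Lemma~\ref{basic}. The starting point is the following reduction.

\begin{theorem}[H{\aa}stad~{\cite[Section 5]{hastad}}]\label{lin}
Given $\varphi$ and $\eta\in(0,1/8)$, one can construct in time $m^{O(\log(1/\eta))}2^{(1/\eta)^{O(1)}}$ a list of linear equations over $\F_2$, each with three distinct variables, such that the following holds. If $\varphi$ is satisfiable, some assignment satisfies at least a fraction $1-\eta$ of the equations. Otherwise, no assignment satisfies more than $3/4$ of them.
\end{theorem}

The result is usually quoted for constant $\eta$. The running time above is that of the reduction in~\cite{hastad}, which uses $O(\log(1/\eta))$ parallel repetitions and long codes of strings of that length. We apply it with $\eta=w^{-204}$, so it takes time $2^{w^{O(1)}}$.

The game below, Lemma~\ref{cover}, and the encoding of answers by $\ell$ linear functions follow Khot, Minzer and Safra~\cite{kms}. We use matrices in place of subspaces, as Barak, Kothari and Steurer do~\cite{bks}.

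Put $k=w^{202}$ and $\beta=w^{-201}$. Let $U$ be a tuple of $k$ independent uniformly random equations. Obtain $V$ from $U$ by replacing each equation, independently with probability $\beta$, by a uniformly random one of its three variables. Let $\Sol(U)$ be the product of the solution sets of the $k$ equations, each of which is an affine plane in $\F_2^3$. No consistency between different entries is required. Define $\Sol(V)$ in the same way, with a factor $\F_2$ for each entry that is a variable. Let $\pi=\pi_{U,V}\colon\Sol(U)\to\Sol(V)$ be the projection. We fix affine coordinates on all these spaces.

One player sees $U$ and names $\xi'\in\Sol(U)$. The other sees $V$ and names $\xi\in\Sol(V)$. They win if $\pi(\xi')=\xi$. If $\varphi$ is unsatisfiable, then for all strategies
\begin{equation}\label{game}
\Pr[\text{the players win}]\le e^{-\Omega(w)}.
\end{equation}
To see this, condition on the set $I$ of replaced positions and on the equations outside $I$. The players must then win $|I|$ parallel copies of the equation-versus-variable game, whose value is at most $11/12$. By Raz's theorem~\cite{raz}, they do so with probability at most $\rho^{|I|}$ for an absolute constant $\rho<1$. Finally, $\E\rho^{|I|}\le e^{-(1-\rho)\beta k}$ and $\beta k=w$.

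\begin{lemma}\label{cover}
Fix $U$, draw $V$, and draw a uniform affine map $a\colon\Sol(V)\to\F_2^{3\ell}$. Then $a\circ\pi$ is within total variation distance $w^{-97}$ of a uniform affine map $\Sol(U)\to\F_2^{3\ell}$.
\end{lemma}
\begin{proof}
An affine map on $\Sol(U)$ is given by its value at a base point and by its linear parts on the $k$ planes. For $a\circ\pi$, these $k+1$ objects are independent, and the first is uniform. Each linear part ranges over a set of size $w^6$, and its law is a mixture in which the uniform law has weight $1-\beta$. Its $\chi^2$-divergence from the uniform law is therefore at most $\beta^2w^6$. For the whole map, the divergence is at most $(1+\beta^2w^6)^k-1\le2w^{-194}$. The total variation distance is at most half the square root of this number.
\end{proof}

\medskip
\textbf{Construction of the tests.}
There is a variable $y[U,a]$ for every $U$ and every affine map $a\colon\Sol(U)\to\F_2^\ell$. The value 1 is meant to say that $a$ vanishes at the answer to $U$.

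A test searches, bit by bit, for a hash of the answer to $V$. A string with many ones can offer it on the order of $w$ false leads. To stay monotone, the test follows all leads, and accepts if there are too many. We will show that a false lead is dismissed after a constant number of queries on average. This is what makes depth $O(w)$ sufficient.

Choose positive integers $j_0$ and $Q$ such that
\[
64\alpha^{-2}2^{-j_0}\le\alpha/8,\qquad(1-\alpha/8)^Q\le1/8.
\]
A further constant $B=B(\alpha)$ will be chosen at the end. A random test is drawn as follows.
\begin{itemize}
\item Draw $V$ and a uniform affine map $g\colon\Sol(V)\to\F_2^{3\ell}$. Let $g_i$ consist of the first $i$ coordinates of $g$.
\item For each level $i$ with $\ell+j_0<i\le3\ell$, draw $Q$ pairs $(U,L)$. Here $U$ has its conditional law given $V$, and $L\colon\F_2^i\to\F_2^\ell$ is a uniform surjective linear map. Given $V$, all these choices and $g$ are independent.
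\end{itemize}
A word $b\in\F_2^i$ \emph{passes} if
\[
y\big[U,\ L\circ(g_i+b)\circ\pi_{U,V}\big]=1
\]
for all $Q$ pairs of level $i$. Words of length at most $\ell+j_0$ always pass. A word is \emph{open} if all its prefixes, including itself, pass. The test accepts if some word of length $3\ell$ is open, or if more than $Bw$ words are open.

The test is monotone in $y$. It is computed by a breadth-first search that stops once it has found more than $Bw$ open words. This takes $O(BQw)=O(w)$ queries. There are at least $w^{2k+1}$ variables. A variable or a test is described by $O(w^c)$ bits for an absolute constant $c$, so the system can be constructed in quasi-polynomial time.

Suppose that $\varphi$ is satisfiable, and take the assignment from Theorem~\ref{lin}. If it satisfies all equations of $U$, let $\xi_U\in\Sol(U)$ be its restriction, and set $y[U,a]=1$ exactly when $a(\xi_U)=0$. Set all other variables to 0. The fraction of ones is at most $1/w$.

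With probability at least $1-2\ell Qk\eta=1-o(1)$, the assignment satisfies every $U$ drawn by the test. Then all the points $\xi_U$ project to the same $\xi\in\Sol(V)$. The word $g(\xi)$ is open, and the test accepts. This proves the first item of Lemma~\ref{basic}.

\bigskip
\textbf{The unsatisfiable case.}
Assume from now on that $\varphi$ is unsatisfiable, and fix a string $y$ whose fraction of zeros is at least $\alpha$. Write $F_U(a)=y[U,a]$. For affine maps $a\colon\Sol(V)\to\F_2^\ell$, define
\[
F_{U,V}(a)=F_U(a\circ\pi),\qquad F_V(a)=\E\,[F_{U,V}(a)\mid V].
\]
Put $\tau=w^{-4}$. Call $V$ \emph{flat} if $|\widehat F_V(A_{u,\xi})|<2\tau$ for all $u\ne0$ and all $\xi\in\Sol(V)$.

\begin{lemma}\label{flat}
The tuple $V$ is flat with probability at least $1-\tau$.
\end{lemma}
\begin{proof}
Put $\theta=\tau^4=w^{-16}$ and $\Lambda_U=\{A:|\widehat F_U(A)|\ge\theta\}$, so that $|\Lambda_U|\le\theta^{-2}$. Let
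\[
R_U=F_U-\sum_{A\in\Lambda_U}\widehat F_U(A)\chi_A,\qquad R_{U,V}(a)=R_U(a\circ\pi).
\]
Then $|R_U|\le1+1/\theta\le2/\theta$ and $\sum_A\widehat R_U(A)^4\le\theta^2$. The second identity in \eqref{fourier} involves three affine maps to $\F_2^\ell$, that is, one affine map to $\F_2^{3\ell}$. So Lemma~\ref{cover} gives
\[
\E_{U,V}\sum_A\widehat R_{U,V}(A)^4\le\theta^2+2w^{-97}(2/\theta)^4\le2\theta^2.
\]
Hence, except with probability $2\theta^2/\tau^4\le\tau^2/2$, all Fourier coefficients of $R_{U,V}$ are smaller than $\tau$ in absolute value.

Suppose that the lemma is false. For each $V$ that is not flat, fix a witness $(u,\xi)$. The coefficient $\widehat F_V(A_{u,\xi})$ is the conditional mean of $\widehat F_{U,V}(A_{u,\xi})\in[-1,1]$. Thus the latter has absolute value at least $\tau$ with conditional probability at least $\tau$. Altogether, with probability at least $\tau^2/2$, the functions $F_{U,V}$ and $R_{U,V}$ have different coefficients at $A_{u,\xi}$. Each function $a\mapsto\chi_A(a\circ\pi)$ is a character. So in this event some $A\in\Lambda_U$ satisfies
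\[
\chi_A(a\circ\pi)=(-1)^{u\cdot a(\xi)}\qquad\text{for all }a.
\]
Choose $t$ with $u_t=1$, and write the $t$-th row of $A$ as $(\xi',\xi_0)$. Substitute maps $a$ whose $t$-th coordinate is an affine function $f$ and whose other coordinates are zero. The choice $f\equiv1$ gives $\xi_0=1$. Then $f(\pi(\xi'))=f(\xi)$ for every $f$, and so $\pi(\xi')=\xi$.

Let the second player answer $\xi$. Let the first player pick a random row $(\xi',\xi_0)$ of a random matrix in $\Lambda_U$ and answer $\xi'$. Undefined answers are arbitrary. They win with probability at least $\tau^2\theta^2/(2\ell)=w^{-O(1)}$, which contradicts \eqref{game}.
\end{proof}

For an affine map $G\colon\Sol(V)\to\F_2^i$, put $\overline F(G)=\E_LF_V(L\circ G)$. Given $V$ and $g$, a word $b$ of length $i>\ell+j_0$ passes with probability $\overline F(g_i+b)^Q$.

There are $w2^j$ words of length $\ell+j$. A variance bound alone would allow $\overline F$ to be close to 1 on a fraction of order $2^{-j}$ of them, which is too many. The next lemma leads to the fraction $O(4^{-j})$. Fourth moments were used for a related purpose by Dinur et al.~\cite{dkkms}.

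\begin{lemma}\label{moments}
Let $V$ be flat, let $\mu_V=\E_aF_V(a)$, and let $i=\ell+j$ with $1\le j\le2\ell$. Then $\overline F=\mu_V+F_0+F_1+F_2$, where $F_0(G+b)=F_0(G)$ for all $b\in\F_2^i$, and, for uniform $G$,
\[
\E F_0^2\le2^{-j},\qquad\E F_1^4\le5\cdot4^{-j},\qquad\E F_2^2\le4^{-j}.
\]
\end{lemma}
\begin{proof}
We have $\chi_A(LG)=\chi_{L^{\top}A}(G)$. The matrix $L^\top A$ has the same row space as $A$, and its law is invariant under invertible row operations. It is therefore uniform among the matrices with $i$ rows and this row space. If the row space has dimension $d$, their number is $n_i(d)=\prod_{t=0}^{d-1}(2^i-2^t)$. Thus
\[
\overline F=\sum_Yc_Y\psi_Y,
\]
where $Y$ ranges over subspaces of dimension at most $\ell$. Here $c_Y$ is the sum of $\widehat F_V(A)$ over the matrices $A$ with row space $Y$. The function $\psi_Y$ is the average of the characters of the $i$-row matrices with row space $Y$.

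The functions $\psi_Y$ are orthogonal. If $\dim Y=d$, then $\E\psi_Y^2=1/n_i(d)$, and Cauchy--Schwarz gives
\begin{equation}\label{cs}
c_Y^2\le n_\ell(d)\sum_{A\text{ with row space }Y}\widehat F_V(A)^2.
\end{equation}
Also, $n_\ell(d)/n_i(d)\le2^{-jd}$. So any collection of terms with $\dim Y\ge d$ has a sum whose second moment is at most $2^{-jd}$.

The term with $Y=\{0\}$ is $\mu_V$. Let $F_0$ collect the lines spanned by vectors $(\xi,0)$, let $F_1$ collect the lines spanned by vectors $(\xi,1)$, and let $F_2$ collect the terms with $\dim Y\ge2$. The bounds on $F_0$ and $F_2$ follow. The function $F_0$ does not depend on the last column of $G$, which is the only column changed by adding $b$.

It remains to treat $F_1=\sum_\xi c_\xi\psi_\xi$. With $\nu=1/(2^i-1)$, we have
\[
c_\xi=\sum_{u\in\F_2^\ell\setminus\{0\}}\widehat F_V(A_{u,\xi}),\qquad
\psi_\xi(G)=\nu\sum_{v\in\F_2^i\setminus\{0\}}(-1)^{v\cdot G(\xi)}.
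\]
The function $\psi_\xi$ depends only on $G(\xi)$, and it satisfies $|\psi_\xi|\le1$, $\E\psi_\xi=0$ and $\E\psi_\xi^2=\nu$. The values of $G$ at three distinct points are independent. So are its values at four distinct points, unless the points sum to zero. In that case, only the terms with four equal vectors $v$ contribute to $\E\,\psi_{\xi_1}\psi_{\xi_2}\psi_{\xi_3}\psi_{\xi_4}$, which therefore equals $\nu^3$. Hence
\begin{equation}\label{fourth}
\E F_1^4\le\sum_\xi c_\xi^4+3\nu^2\Big(\sum_\xi c_\xi^2\Big)^2
+\nu^3\sum_{\xi_1+\xi_2+\xi_3+\xi_4=0}c_{\xi_1}c_{\xi_2}c_{\xi_3}c_{\xi_4}.
\end{equation}
In the last sum we have included the quadruples with repetitions. These split into two equal pairs, so their terms are nonnegative.

By \eqref{cs}, $\sum_\xi c_\xi^2\le w-1$. By flatness, $|c_\xi|\le2\tau w$. So the first term of \eqref{fourth} is at most $4w^{-5}\le w^{-4}\le4^{-j}$. Since $(w-1)\nu\le2^{-j}$, the second is at most $3\cdot4^{-j}$.

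The last sum equals $\E_\omega\phi(\omega)^4$, where $\phi(\omega)=\sum_\xi c_\xi(-1)^{\omega\cdot\xi}$ and $\omega$ is uniform. For each $u\ne0$,
\[
\sum_\xi\widehat F_V(A_{u,\xi})(-1)^{\omega\cdot\xi}
=\E_a\big[F_V(a)(-1)^{u\cdot a(0)}\ \big|\ \text{the linear part of }u\cdot a\text{ is }\omega\big],
\]
which lies in $[-1,1]$. Hence $|\phi|\le w-1$ and $\E\phi^4\le(w-1)^2\sum_\xi c_\xi^2\le(w-1)^3$. The third term of \eqref{fourth} is thus at most $8^{-j}$.
\end{proof}

We can now finish the proof of Lemma~\ref{basic}. Let $\mathcal E$ be the following event, which depends only on $V$ and $g$: the tuple $V$ is flat, $\mu_V\le1-\alpha/2$, and $|F_0(g_i)|\le\alpha/8$ at every level $i>\ell+j_0$.

Every $U$ has the same number of variables, so Lemma~\ref{cover} gives $\E\mu_V\le1-\alpha+o(1)$. Hence $\mu_V\le1-\alpha/2$ with probability at least $\alpha/2-o(1)$. For flat $V$, Chebyshev's inequality shows that the condition on $F_0$ fails with probability at most $\sum_{j>j_0}64\alpha^{-2}2^{-j}\le\alpha/8$. Together with Lemma~\ref{flat}, this gives $\Pr[\mathcal E]\ge\alpha/4$.

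Call a word $b$ of length $i=\ell+j$ \emph{strong} if $|F_1(g_i+b)|$ or $|F_2(g_i+b)|$ exceeds $\alpha/8$. For fixed $b$, the map $g_i+b$ is uniform. By Lemma~\ref{moments} and Markov's inequality, for flat $V$ the expected number of strong words of this length is $w2^j\cdot O(4^{-j})=O(w2^{-j})$. On $\mathcal E$, a word that has $j>j_0$ and is not strong satisfies $\overline F(g_i+b)\le1-\alpha/8$. It therefore passes with probability at most $1/8$.

Let $p_j$ be the expectation of the number of open words of length $\ell+j$ multiplied by the indicator of $\mathcal E$. Each word has two one-bit extensions, and different levels are independent given $V$ and $g$. Therefore
\[
p_{j_0}\le w2^{j_0},\qquad p_j\le\tfrac14p_{j-1}+O(w2^{-j})\quad\text{for }j_0<j\le2\ell.
\]
By induction, $p_j=O(w2^{-j})$, with a constant that depends only on $\alpha$.

Consequently, the probability that $\mathcal E$ holds and some word of length $3\ell$ is open is at most $p_{2\ell}=O(1/w)$. The probability that $\mathcal E$ holds and more than $Bw$ words are open is at most
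\[
\frac{w2^{j_0+1}+\sum_{j>j_0}p_j}{Bw}=O(1/B).
\]
For a large constant $B$, these two probabilities sum to at most $\alpha/8$. So the test rejects with probability at least $\alpha/4-\alpha/8=\alpha/8$. This proves Lemma~\ref{basic}, and with it Theorems~\ref{tests} and~\ref{main}.

\section{Proofs of Theorems \ref{alg} and \ref{noslack}}\label{rest}

The algorithm applies threshold rounding, as in Hochbaum's algorithm for set cover~\cite{hochbaum}, to a linear program that may give up on some of the random inputs.

\begin{proof}[Proof of Theorem~\ref{alg}]
Negating all inputs and the output preserves monotonicity and precision, so we may assume that $T(x)=1$. Let $D=\{i:x_i=1\}$. Removing from a set its elements outside $D$ does not decrease its precision. So there is a smallest $\delta$-sufficient reason $S^*$ with $S^*\subseteq D$. For $S\subseteq D$, let $z^S$ be the string $z$ with its coordinates in $S$ set to 1. The precision of $S$ is $\Pr[T(z^S)=1]$ for uniform $z$.

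Take $\Omega$ from Proposition~\ref{bias} with $\zeta=\gamma/(4s)$. The strings $z$ for which $z^S$ reaches a given leaf form a subcube or the empty set. Hence, for every $S$ and every set of leaves, replacing uniform $z$ by a random $z\in\Omega$ changes the probability of reaching this set by at most $\gamma/4$.

Put $H=\lceil\log(4s/\gamma)\rceil$. For a leaf $v$, let $Z_v$ be the set of variables answered 0 on the path to $v$. Call $v$ \emph{short} if $|Z_v|\le H$. Consider the linear program with nonnegative variables $p_i$ for $i\in D$ and $e_z$ for $z\in\Omega$. It minimizes $\sum_ip_i$ subject to
\[
\frac1{|\Omega|}\sum_{z\in\Omega}e_z\le1-\delta+\frac\gamma4,
\qquad e_z+\sum_{i\in Z_v\cap D}p_i\ge1.
\]
The second constraint is imposed for every short 0-leaf $v$ and every $z\in\Omega$ that vanishes on $Z_v$.

By monotonicity, $T$ rejects every string that vanishes on $Z_v$ for a 0-leaf $v$, because the largest such string reaches $v$. So the indicator of $S^*$, together with $e_z=1-T(z^{S^*})$, is feasible. The optimum is thus at most $|S^*|$.

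Take an optimal solution and output $S=\{i\in D:p_i\ge\gamma/(4H)\}$. Then $|S|\le(4H/\gamma)|S^*|$. Suppose that $z\in\Omega$ and that $z^S$ reaches a short 0-leaf $v$. Then $z$ vanishes on $Z_v$ and $S\cap Z_v=\emptyset$, which forces $e_z\ge1-\gamma/4$. The fraction of such $z$ in $\Omega$ is therefore at most $1-\delta+\gamma/2$. For uniform $z$, their probability is at most $1-\delta+3\gamma/4$. The leaves that are not short are reached with probability at most $s2^{-H}\le\gamma/4$. So the precision of $S$ is at least $\delta-\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{noslack}]
Manurangsi~\cite{manurangsi} proved the following under ETH, for some constant $c'$. Given a graph on $N$ vertices and a number $k$, no polynomial-time algorithm separates the case of a $k$-clique from the case in which every $k$ vertices span at most $\binom k2/\rho$ edges, where $\rho=N^{1/(\log\log N)^{c'}}$. We may assume that $k\ge2$ and that there are at least $\binom k2$ edges.

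Let $r$ be the least even number with $M=\binom r{r/2}\ge2N^2$. Give each vertex a block of $4r$ variables. The tree first reads $r$ further variables $z$ and then acts as follows.
\begin{itemize}
\item It accepts on all $z$ of weight above $r/2$, and on $M/2-\binom k2$ chosen words of weight $r/2$.
\item Each edge is given its own word among the remaining words of weight $r/2$. On this word, the tree computes the conjunction of the blocks of the two endpoints.
\item On every other $z$, it computes the conjunction of all blocks.
\end{itemize}
The words of weight $r/2$ are pairwise incomparable, so the tree is monotone. It has $s=N^{\Theta(1)}$ leaves. Let $x$ be 0 on $z$ and 1 on all blocks, so that $T(x)=1$. The first item covers $2^{r-1}-\binom k2$ words. Hence the blocks of a $k$-clique form a $\frac12$-sufficient reason of size $4rk$.

Conversely, let $S$ be a $\frac12$-sufficient reason. We may assume that it avoids the $z$-variables. Let $K$ be the set of vertices with at least half of their block in $S$, and let $e(K)$ be the number of edges inside $K$. If $K$ omits a vertex, then
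\[
\frac12\le\frac12+2^{-r}\left(e(K)-\binom k2+N^24^{-r}\right)+4^{-r}.
\]
Since $N^24^{-r}+2^{-r}<1$, we get $e(K)\ge\binom k2$. This also holds if $K$ contains all vertices. In particular, $|K|\ge k$.

In Manurangsi's second case, averaging over the $k$-subsets of $K$ gives $e(K)\le\binom{|K|}2/\rho$. Then $|K|\ge(k-1)\sqrt\rho$, and so $|S|\ge2r(k-1)\sqrt\rho\ge rk\sqrt\rho$. The bounds in the two cases differ by a factor $\sqrt\rho/4$, which exceeds $s^{1/(\log\log s)^{c'+1}}$ for large $N$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{abmp}
{\sc Alekhnovich, M., Buss, S., Moran, S., and Pitassi, T.}
Minimum propositional proof length is NP-hard to linearly approximate.
{\em Journal of Symbolic Logic 66} (2001).

\bibitem{arenas}
{\sc Arenas, M., Barcel\'o, P., Romero, M., and Subercaseaux, B.}
On computing probabilistic explanations for decision trees.
In {\em NeurIPS} (2022).

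\bibitem{bks}
{\sc Barak, B., Kothari, P., and Steurer, D.}
Small-set expansion in shortcode graph and the 2-to-2 conjecture.
In {\em ITCS} (2019).

\bibitem{barcelo}
{\sc Barcel\'o, P., Monet, M., P\'erez, J., and Subercaseaux, B.}
Model interpretability through the lens of computational complexity.
In {\em NeurIPS} (2020).

\bibitem{bassan}
{\sc Bassan, S., Huang, X., and Katz, G.}
Unifying formal explanations: a complexity-theoretic perspective.
arXiv:2602.18160 (2026).

\bibitem{blanc}
{\sc Blanc, G., Lange, J., and Tan, L.-Y.}
Provably efficient, succinct, and precise explanations.
In {\em NeurIPS} (2021).

\bibitem{cwx}
{\sc Chen, X., Waingarten, E., and Xie, J.}
Beyond Talagrand functions: new lower bounds for testing monotonicity and unateness.
In {\em STOC} (2017).

\bibitem{dkkms}
{\sc Dinur, I., Khot, S., Kindler, G., Minzer, D., and Safra, M.}
On non-optimally expanding sets in Grassmann graphs.
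In {\em STOC} (2018).

\bibitem{hastad}
{\sc H{\aa}stad, J.}
Some optimal inapproximability results.
{\em Journal of the ACM 48} (2001).

\bibitem{hochbaum}
{\sc Hochbaum, D.}
Approximation algorithms for the set covering and vertex cover problems.
{\em SIAM Journal on Computing 11} (1982).

\bibitem{kms}
{\sc Khot, S., Minzer, D., and Safra, M.}
On independent sets, 2-to-2 games, and Grassmann graphs.
In {\em STOC} (2017).

\bibitem{koz}
{\sc Kozachinskiy, A.}
Inapproximability of sufficient reasons for decision trees.
arXiv:2304.02781 (2023).

\bibitem{manurangsi}
{\sc Manurangsi, P.}
Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph.
In {\em STOC} (2017).

\bibitem{naor}
{\sc Naor, J., and Naor, M.}
Small-bias probability spaces: efficient constructions and applications.
{\em SIAM Journal on Computing 22} (1993).

\bibitem{nw}
{\sc Nisan, N., and Wigderson, A.}
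Hardness vs randomness.
{\em Journal of Computer and System Sciences 49} (1994).

\bibitem{raz}
{\sc Raz, R.}
A parallel repetition theorem.
{\em SIAM Journal on Computing 27} (1998).

\bibitem{shih}
{\sc Shih, A., Choi, A., and Darwiche, A.}
A symbolic approach to explaining Bayesian network classifiers.
In {\em IJCAI} (2018).

\bibitem{talagrand}
{\sc Talagrand, M.}
How much are increasing sets positively correlated?
{\em Combinatorica 16} (1996).

\bibitem{waldchen}
{\sc W\"aldchen, S., Macdonald, J., Hauch, S., and Kutyniok, G.}
The computational complexity of understanding binary classifier decisions.
{\em Journal of Artificial Intelligence Research 70} (2021).

\end{thebibliography}

\end{document}
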